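# On the Width Scaling of Smoothness Under Gaussian Initialization: Sharp Worst-Case Laws and Logarithmic Bounds Along Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Step-size rules for neural optimizers depend on how the smoothness constant of the loss grows with the width $w$. Xu, Li and Lu bound this constant by $O(w^{\max(0,\,2/q-1/p)})$ on balls of the mean-normalized $p\to q$ operator norm. Their bound is $\sqrt w$ for Muon, and the balls on which it is constant exclude standard Gaussian initialization. We strengthen it in two ways. First, we extend it to balls around a Gaussian initialization of scale $s$ and prove a matching lower bound. Width-independent smoothness holds exactly up to $s\asymp w^{-1/6}$ for Adam's geometry and $s\asymp w^{-1/4}$ for row normalization. At $s=1$, the worst case is $\sqrt w$ whenever $p\le2\le q$. Second, we show that training with a small injected noise avoids this worst case. Along the iterates of SGD and of $\epsilon$-regularized Muon, Adam, and row or column normalization, $\sqrt w$ improves to the optimal $\sqrt{\log w}$. At distance $r$ from an iterate, the gradient obeys a width-independent bound of order $r\sqrt{\log(1/r)}$.

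## 1 Introduction

A learning rate can be expected to transfer across widths when the curvature of the loss, measured in the optimizer's norm, does not grow with the width. Xu, Li and Lu [1, Theorem 2] quantify this curvature. On a ball of the $(p,\mathrm{mean})\to(q,\mathrm{mean})$ norm with $p\le q$, they bound the smoothness constant of a feedforward network by
$$O\big(w^{\max(0,\;2/q-1/p)}\big).\tag{1}$$
This is $O(1)$ for Adam and row normalization, and $O(\sqrt w)$ for Muon.

The favorable cases of (1) do not cover the usual starting point of training. Let $Z\in\mathbb R^{w\times w}$ have independent $N(0,1/w)$ entries. Test $Z$ on a coordinate vector and on the signs of one of its rows. With high probability, its mean-normalized $p\to q$ norm is at least of order $\max\{w^{1/p-1/2},w^{1/2-1/q}\}$, which diverges whenever $p<q$. This leads to our question:

> **How smooth is a wide network near its Gaussian initialization, and at the points that training visits?**

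Theorem 1 answers the first half. When the hidden matrices are centered at $sZ$, the worst-case smoothness constant has the exact order
$$1+\frac1w\big(w^{1-1/p}+s\sqrt w\big)\big(w^{1/q}+s\sqrt w\big)^2 .$$
The case $s=0$ recovers (1) and shows that it is sharp. At $s=1$, Adam and row normalization have the same $\sqrt w$ worst case as Muon.

Any further improvement must therefore use the dynamics. Theorem 2 shows that $\sqrt w$ can be replaced by $\sqrt{\log w}$ when one of the two points in the smoothness inequality is an iterate of noisy training. The other point ranges over the whole spectral ball. The result allows any fixed depth and any fixed total learning rate, so the weights may move by order one in spectral norm. For bounded activations, the noise may vanish as $w\to\infty$.

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the spectral norm. For $u,v\in\mathbb R^w$, the norms $\|u\|_r=(\frac1w\sum_j|u_j|^r)^{1/r}$ and the pairing $\langle u,v\rangle=u\cdot v/w$ are always mean-normalized. The induced operator norm is $\|W\|_{p\to q}$, the conjugate of $p$ is $p^*$, and $\odot$ is the entrywise product. For $0<r,r'\le\infty$,
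$$\|u\|_r\le w^{(1/r'-1/r)_+}\|u\|_{r'}.\tag{2}$$
Constants $c$, and those hidden in $\lesssim$, depend only on $K$, $C$, $|\sigma(0)|$ and the bounds in Assumption 1. Where $\sigma$ is assumed bounded, they may also depend on $\sup|\sigma|$.

## 2 Neuron Thinking: Smoothness via the Backward Signal

We use the model of [1], with $n$ training examples in place of one.

**Definition 1 (Network and loss).** For $x\in\mathbb R^d$, let $y_0=x$ and
$$z_i=W_iy_{i-1}+b_i\in\mathbb R^w,\quad y_i=\sigma(z_i)\quad(1\le i<K),\qquad z_K=\langle a,y_{K-1}\rangle+b_K.$$
The last weight matrix is thus $W_K=a^\top/w$. Let $\Theta$ collect all parameters. Put $\phi=\mathcal L_x\circ\sigma$ and $f_x(\Theta)=\phi(z_K)$. The loss $f$ is the average of $f_x$ over the $n$ examples.

**Assumption 1.** The activation $\sigma$ and the losses $\mathcal L_x$ are $C^2$, with uniformly bounded first and second derivatives. The inputs satisfy $\sum_m|x_m|\le C$, as in the proofs of [1].

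The block norm of [1] is
$$\|\Theta\|_{p,q}=\max\Big\{\max_m\|W_1e_m\|_q,\ \max_{1<i<K}\|W_i\|_{p\to q},\ \|a\|_{p^*},\ \max_i\|b_i\|_\infty\Big\}.$$
Let $\|\Theta\|_{\rm S}$ be the same expression for $p=q=2$, with the hidden biases measured in $\|\cdot\|_2$. This is Muon's geometry. We have $\|\cdot\|_{\rm S}\le\|\cdot\|_{p,q}$ when $p\le2\le q$.

Define the backward signals by
$$g_{K-1}=\phi'(z_K)\,a,\qquad h_i=\sigma'(z_i)\odot g_i,\qquad g_{i-1}=W_i^\top h_i.\tag{3}$$
Dots denote derivatives along a parameter direction $\Delta$. Substituting $\ddot y_i=\sigma''(z_i)\odot\dot z_i\odot\dot z_i+\sigma'(z_i)\odot\ddot z_i$ and $\ddot z_i=2\dot W_i\dot y_{i-1}+W_i\ddot y_{i-1}$ layer by layer gives
$$\begin{aligned}\nabla^2f_x[\Delta,\Delta]={}&\phi''\dot z_K^2+2\phi'\langle\dot a,\dot y_{K-1}\rangle+2\sum_{1<i<K}\langle h_i,\dot W_i\dot y_{i-1}\rangle\\&+\sum_{i<K}\langle g_i,\sigma''(z_i)\odot\dot z_i\odot\dot z_i\rangle.\end{aligned}\tag{4}$$
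All width dependence will come from the last sum.

### 2.1 Sharp Smoothness Bound around Gaussian Initialization

To make room for a random initialization, define the norm
$$\|\Theta\|_{p,q,s}=\inf\big\{\max(\|A\|_{p,q},\|B\|_{\rm S}):\ \Theta=A+sB\big\}.$$
It is at most $\|\Theta\|_{p,q}$, with equality at $s=0$. We use the standard bound $\mathbb P(\|Z\|_{\rm op}>3)\le2e^{-cw}$ [2, Section 7.3].

**Theorem 1.** *Let $1\le p\le q\le\infty$ and $0\le s\le\min\{1,w^{1/p-1/2},w^{1/2-1/q}\}$. Put*
$$P=w^{1-1/p}+s\sqrt w,\qquad Q=w^{1/q}+s\sqrt w,\qquad\Phi=1+PQ^2/w.$$

*(i) For all $\Theta,\Theta'$ in the ball $\{\|\cdot\|_{p,q,s}\le C\}$,*
$$\|\nabla f(\Theta)-\nabla f(\Theta')\|_*\lesssim\Phi\,\|\Theta-\Theta'\|,$$
*where $\|\cdot\|$ is either $\|\cdot\|_{p,q,s}$ or $\|\cdot\|_{p,q}$, and $\|\cdot\|_*$ is its dual.*

*(ii) Let $K\ge4$, $\sigma=\tanh$, $n=1$, $x=e_1$ and $\mathcal L_x(y)=y$. Let $\Theta^0$ have hidden matrices $sZ_2,\dots,sZ_{K-1}$, where the $Z_i$ are independent copies of $Z$, and let its other blocks be zero. With probability tending to one, there are $\Theta$ and $\Delta$ such that*
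$$\|\Theta-\Theta^0\|_{p,q}\le4,\qquad\|\Delta\|_{p,q}\le1,\qquad|\nabla^2f(\Theta)[\Delta,\Delta]|\gtrsim\Phi .$$

**Remark 1.** For $p\le2\le q$, every $s\in[0,1]$ is allowed. Up to constants, $P$ is the largest backward signal that one neuron can receive, and $Q$ is the largest speed of its pre-activation. That neuron contributes $PQ^2/w$ to (4).

*Proof of Theorem 1.* **Upper bound.** Let
$$\mathcal X=\{u+sv:\|u\|_q\le1,\ \|v\|_2\le1\},$$
and define $\mathcal Y$ in the same way with $p^*$ in place of $q$. Both sets are convex and are preserved by diagonal contractions. By (2) and the restriction on $s$, every $u\in\mathcal X$ satisfies $\|u\|_p\le2$ and $s\|u\|_2\le2$. It also satisfies $\|u\|_2\le2$ if $q\ge2$. We draw three consequences.

1. Suppose $\|A\|_{p\to q}\le1$, $\|B\|_{\rm op}\le1$ and $u\in\mathcal X$. Then $\|Au\|_q\le2$. If $q\ge2$ then $\|Bu\|_2\le2$, and if $q<2$ then $\|sBu\|_q\le s\|u\|_2\le2$. Hence $(A+sB)\mathcal X\subset4\mathcal X$. The restriction on $s$ is invariant under $(p,q)\mapsto(q^*,p^*)$, so also $(A+sB)^\top\mathcal Y\subset4\mathcal Y$.
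2. For $v\in\mathcal Y$ and $u\in\mathcal X$, we have $|\langle v,u\rangle|\le\|u\|_p+s\|u\|_2\le4$.
3. Hölder's inequality and (2) give
$$|\langle u_1,u_2\odot u_3\rangle|\le\max\{1,w^{1/r_1+1/r_2+1/r_3-1}\}\prod_m\|u_m\|_{r_m}.$$
Expanding into eight terms yields $|\langle v,u\odot u'\rangle|\le8\Phi$ for $v\in\mathcal Y$ and $u,u'\in\mathcal X$.

Now let $\|\Theta\|_{p,q,s}\le C$ and $\|\Delta\|_{p,q,s}\le1$. We can write $\sigma(z)=\sigma(0)\mathbf 1+Dz$ with $D$ diagonal and bounded. By item 1 and induction over the layers, $y_i,\dot z_i,\dot y_i,\dot W_i\dot y_{i-1}$ lie in $c\mathcal X$, while $a,\dot a,g_i,h_i$ lie in $c\mathcal Y$.

Item 2 bounds the first line of (4) by a constant, and item 3 bounds the second by $c\Phi$. Polarization bounds the Hessian on pairs of unit directions. Integrating along the segment from $\Theta$ to $\Theta'$ proves (i) for $\|\cdot\|_{p,q,s}$, and hence for the larger norm $\|\cdot\|_{p,q}$.

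**Lower bound.** Setting $b_K=1$ and moving only $b_K$ gives curvature $|\tanh''(1)|$. It remains to attain $PQ^2/w$. With probability tending to one, every $Z_l$ has $\|Z_l\|_{\rm op}\le3$, and the absolute entries of its first row and of its first column each sum to at least $\sqrt w/2$.

We choose a layer $i$ and a unit direction $\Delta$ with one nonzero block.

- If $w^{1/q}\ge s\sqrt w$, take $i=1$ and $\dot W_1=w^{1/q}e_1e_1^\top$.
- Otherwise, take $i=2$ and $\dot b_1=\mathrm{sign}(Z_2^\top e_1)$.

Let $v=\mathrm{sign}(Z_{i+1}e_1)$. For signs $\varepsilon_l$, modify $\Theta^0$ by setting
$$W_{i+1}=sZ_{i+1}+w^{-1/p}ve_1^\top,\qquad W_l=sZ_l+\varepsilon_lvv^\top/w\quad(i+1<l<K),$$
$$a=v,\qquad b_i=e_1,\qquad b_{i+1}=-\tanh(1)\,W_{i+1}e_1 .$$
Each added matrix has $p\to\infty$ norm at most one, and $\|b_{i+1}\|_\infty\le4$. All pre-activations vanish except $z_{i1}=1$, and in both cases $\dot z_{i1}\ge Q/4$. Since $\tanh''(0)=0$, formula (4) reduces to
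$$\nabla^2f[\Delta,\Delta]=\tanh''(1)\,g_{i1}\dot z_{i1}^2/w,\qquad g_{i1}=v^\top W_{K-1}\cdots W_{i+1}e_1.$$
The average of $g_{i1}\prod_l\varepsilon_l$ over all signs is $v^\top W_{i+1}e_1\ge P/2$. Some choice of signs therefore gives $|g_{i1}|\ge P/2$. ∎

> **Message:** The worst-case advantage of a geometry depends on the initialization scale.
>
> | Geometry | $(p,q)$ | Order of $\Phi$ | Bounded exactly when |
> |---|---|---|---|
> | Adam / SignSGD | $(1,\infty)$ | $1+s^3\sqrt w$ | $s\lesssim w^{-1/6}$ |
> | Row normalization | $(2,\infty)$ | $1+s^2\sqrt w$ | $s\lesssim w^{-1/4}$ |
> | Column normalization | $(1,2)$ | $1+s\sqrt w$ | $s\lesssim w^{-1/2}$ |
> | Muon | $(2,2)$ | $\sqrt w$ | never |

### 2.2 From SGD, Adam and Muon to Regular Optimizers

We describe training in the rescaled coordinates
$$\theta=(W_1,\sqrt wW_2,\dots,\sqrt wW_{K-1},\,a,\,b_1,\dots,b_{K-1},\sqrt w\,b_K).$$
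A standard Gaussian $\theta$ gives the weight initialization of $\mu$P [3]. Let $F_x(\theta)=wf_x(\Theta)$. The blocks of $\nabla F_x$ are, in the same order,
$$h_1x^\top,\qquad h_iy_{i-1}^\top/\sqrt w,\qquad\phi'y_{K-1},\qquad h_i,\qquad\sqrt w\,\phi'.\tag{5}$$

Fix any sequence of minibatches, and let $G^k$ be the average of $\nabla F_x(\theta^k)$ over the $k$-th one. We study the iteration
$$\theta^{k+1}=(1-\eta\lambda)\theta^k-\eta\,\Psi_k(G^0,\dots,G^k)+\tau\sqrt\eta\,\xi^k,\tag{6}$$
where $0\le\eta\lambda\le1$ and the $\xi^k$ are independent standard Gaussian vectors, independent of $\theta^0$.

**Definition 2 (Regular optimizer).** The maps $\Psi_k$ are *$\Lambda$-regular* if:

- **(R1)** There are $\omega_m\ge0$ with $\sum_m\omega_m\le1$ such that $|\Psi_k(G)-\Psi_k(\tilde G)|\le\Lambda\sum_{l\le k}\omega_{k-l}|G^l-\tilde G^l|$ for all histories $G,\tilde G$.
- **(R2)** If a row or column of a matrix block, or an entry of a vector block, vanishes in all of $G^0,\dots,G^k$, then it vanishes in $\Psi_k(G)$.

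**Fact 1.** *Let $M$ and $M_2$ be exponential moving averages of a gradient block and of its entrywise square, with decay rates $\beta_1^2<\beta_2<1$. Let $\epsilon>0$. The following rules for the hidden matrices are regular, with $\Lambda$ independent of $w$.*

| Optimizer | Block of $\Psi_k$ |
|---|---|
| Momentum SGD | $M$ |
| Row or column normalization | $u/(\epsilon+\lvert u\rvert)$ for each row or column $u$ of $M$ |
| Adam | $M/(\epsilon+\sqrt{wM_2})$, entrywise |
| Muon [4] | $\sqrt w\,\pi\big(M/(\epsilon\sqrt w+\lvert M\rvert)\big)$ |

*Here $\pi$ is a fixed odd polynomial acting on singular values, such as a Newton–Schulz polynomial. The other blocks may use $M$ or $M/(\epsilon+\sqrt{M_2})$.*

In the original coordinates, the normalized rules carry the width scalings of [1].

*Proof of Fact 1.* Property (R2) is immediate, using $\pi(X)=X\,\mathrm{poly}(X^\top X)$ for Muon. For (R1), the map $u\mapsto u/(\epsilon+|u|)$ is $1/\epsilon$-Lipschitz.

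For Adam, Cauchy–Schwarz gives $|M|\le c_\beta\sqrt{M_2}$ entrywise. Each output entry therefore changes by at most $(|\delta M|+c_\beta|\delta\sqrt{M_2}|)/\epsilon$. Moreover, $|\delta\sqrt{M_2}|\le\sum_l\beta_2^{(k-l)/2}|\delta G^l|$.

For Muon, symmetric matrices $S,S'$ with eigenpairs $(\mu_l,u_l)$ and $(\mu'_m,u'_m)$ satisfy
$$|\pi(S)-\pi(S')|^2=\sum_{l,m}(\pi(\mu_l)-\pi(\mu'_m))^2(u_l\cdot u'_m)^2.$$
So $\pi$ is Frobenius-Lipschitz on symmetric contractions, with constant $\max_{[-1,1]}|\pi'|$. Apply this to the symmetric dilations of the two arguments. ∎

### 2.3 Logarithmic Smoothness Bound along the Trajectory

Let $\Omega=\{\|\Theta\|_{\rm S}\le C\}$, and let $T_\Omega$ be the first $k$ with $\Theta^k\notin\Omega$.

**Theorem 2.** *Let $\theta^0$ have independent centered Gaussian coordinates of variance at most one. Run (6) for $T\ge1$ steps with a $\Lambda$-regular optimizer. Put $t=\eta T$, assume $0<\tau^2t\le1$, and let $\rho=1+\Lambda\sqrt t/\tau$. For suitable constants $c_0,c_1$, take either*

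- *(a) $B_0=B_1=e^{c_0\rho^2}$, or*
- *(b) $B_0=(1+\Lambda t)\rho$ and $B_1=1$, if $\sigma$ is bounded.*

*Let $0<\delta<1/2$ and suppose $\sqrt w\ge c_1\big(B_0^2+B_1^2\log(nwT/\delta)\big)$. With probability at least $1-\delta$, the following holds for every $k\le T$ with $k<T_\Omega$ and every $\Theta'\in\Omega$. Writing $r=\|\Theta^k-\Theta'\|_{\rm S}$,*
$$\|\nabla f(\Theta^k)-\nabla f(\Theta')\|_{{\rm S},*}\lesssim L(r)\,r,\qquad L(r)=B_0+B_1\sqrt{\log\frac T\delta+\log\Big(1+\min\Big\{w,\frac1r\Big\}\Big)}.$$

**Remark 2 (Comparison with (1)).** Fix $t,\Lambda,\tau$, and let $n,T,1/\delta$ be at most polynomial in $w$. Then $L(r)=O(\sqrt{\log w})$ uniformly in $r$, and this bound passes to every $\|\cdot\|_{p,q}$ with $p\le2\le q$. In case (b), the same rate holds with vanishing noise $\tau=1/\sqrt{\log w}$. Integrating along a segment gives the descent inequality
$$f(\Theta')\le f(\Theta^k)+\nabla f(\Theta^k)[\Theta'-\Theta^k]+cL(r)r^2 .$$
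Since $\min\{w,1/r\}\le1/r$, the curvature penalty for a step of given length has a bound that does not involve $w$.

**Remark 3 (The exit time).** Each iterate is a Gaussian vector with coordinate variances at most two, plus a weighted sum of updates. The normalized rules of Fact 1 have bounded $\|\cdot\|_{\rm S}$ norm. For these rules and fixed $d$, a radius $C$ of order $1+t$ therefore gives $T_\Omega>T$, except with probability $O(Te^{-cw})$.

We first describe the mechanism. By Lemma 1, it suffices to show that few entries of $g_i$ are large at the iterate. An entry is large only if the outgoing weights of its neuron are aligned with the signal in the next layer. To align with the Gaussian part of those weights, the rest of the network needs information about them. One neuron changes the gradient only slightly (Lemma 2), so the noise hides most of that information (Lemma 3).

*Proof of Theorem 2.* Write $\|X\|_{\psi_1}=\inf\{b>0:\mathbb Ee^{|X|/b}\le2\}$. The symbol $\mathcal E$ denotes a nonnegative random variable with $\|\mathcal E\|_{\psi_1}\lesssim1$, which may change between occurrences. Averages of such variables, and sums of boundedly many, are of the same kind. No independence between them is needed.

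**Step 1: Removing one neuron.** Fix an input $x$ and neuron $j$ in hidden layer $i$. Let $\theta_{\rm in}$ be its incoming row and bias in $\theta$. Let $\theta_{\rm out}$ be its outgoing column, which is the scalar $a_j$ if $i=K-1$.

A superscript $\circ$ refers to the network in which $y_{ij}$ is replaced by zero. In that network, define $g_l^\circ$ for $l\ge i$ by (3), and put $\hat g=g^\circ_{ij}$. For $i<l<K$, let $J_l=\partial z_l^\circ/\partial z_{i+1}^\circ$. We have
$$z_{ij}=\theta_{\rm in}\cdot v_{\rm in},\qquad\hat g=\theta_{\rm out}\cdot v_{\rm out}.$$
Here $v_{\rm in}=(y_{i-1}/\sqrt w,1)$, or $(x,1)$ if $i=1$. Similarly $v_{\rm out}=h_{i+1}^\circ/\sqrt w$, or $\phi'(z_K^\circ)$ if $i=K-1$.

The quantities $F_x^\circ,v_{\rm in},v_{\rm out}$, and $J_l,g_l^\circ$ for $l>i$, do not depend on $\theta_{\rm in}$ or $\theta_{\rm out}$. On $\Omega$, the norms $|v_{\rm in}|$, $|v_{\rm out}|$, $\|J_l\|_{\rm op}$ and $\|g_l^\circ\|_2$ are $\lesssim1$.

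Call the neuron *typical* for $x$ if $|y_{ij}|+|\hat g|\le w^{1/4}$ and, for $i<l<K$,
$$\|J_l\theta_{\rm out}\|_4\le C_1,\qquad\|g_l^\circ\odot J_l\theta_{\rm out}\|_2\le C_1\big(1+w^{-1/4}\|g_l^\circ\|_\infty\big).\tag{7}$$
The constant $C_1$ is fixed in Step 3. Let $\kappa$ be the first $k$ at which $\Theta^k\notin\Omega$ or some neuron is atypical for some training input.

**Step 2: The record.** Keep the neuron fixed. Let $I$ be the set of coordinates of $(\theta_{\rm in},\theta_{\rm out})$ in case (a), and of $\theta_{\rm out}$ in case (b). Collect the standardized initialization and all the noise on $I$ into a standard Gaussian vector $\zeta$. Then (6) gives
$$\theta^k_I=S_k\zeta+u^k,\qquad\|S_k\|_{\rm op}^2\le2,\qquad|u^k|\le\eta\sum_{l<k}|\Psi_l(G)_I|,\tag{8}$$
with deterministic matrices $S_k$.

For surrogate gradients $\tilde G^l$, chosen in Step 4, define the observations
$$Y^l=\xi^l_{I^c}+d^l,\qquad d^l=\frac{\sqrt\eta}{\tau}\big(\Psi_l(\tilde G)-\Psi_l(G)\big)_{I^c}.$$
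They satisfy
$$\theta^{l+1}_{I^c}=(1-\eta\lambda)\theta^l_{I^c}-\eta\Psi_l(\tilde G)_{I^c}+\tau\sqrt\eta\,Y^l.$$

The *record* at time $k$ consists of $\theta^0_{I^c}$ and all observations from steps $l<k$. In case (b) these include auxiliary observations. Each $\tilde G^l$ will be a function of the part of the record preceding $Y^l$. By induction, the record at time $k$ determines $\theta^k_{I^c}$.

Let $R_k$ be the sum of the squared shifts $|d|^2$ in that record. With $\alpha=\Lambda\sqrt\eta/\tau$, we have $\alpha^2T\le\rho^2$. By (R1) and Jensen's inequality,
$$\frac\eta{\tau^2}\sum_{l<k}|\Psi_l(G)-\Psi_l(\tilde G)|^2\le U_k:=\alpha^2\sum_{l<k}|G^l-\tilde G^l|^2.\tag{9}$$

**Step 3: Small shifts imply typicality.** Given the record, $|\hat g|$ and the two left sides of (7) are seminorms of $\theta_I^k$. So is $|z_{ij}|$ in case (a).

Suppose $\Theta^k\in\Omega$. On a centered Gaussian vector with covariance at most $2\,\mathrm{Id}$, each seminorm has mean $\lesssim1$, by its second or fourth moment. The Euclidean Lipschitz constants are $\lesssim1$ for $|\hat g|$ and $|z_{ij}|$. For the two seminorms in (7), they are $\lesssim w^{-1/4}$ and $\lesssim w^{-1/2}\|g^\circ_l\|_\infty$.

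Apply Lemma 3(ii) to $S_k\zeta$ and the Lipschitz bounds to $u^k$. Use $|y_{ij}|\lesssim1+|z_{ij}|$ in case (a), and boundedness of $\sigma$ in case (b). With $V=1+R_k+|u^k|^2+\mathcal E$, we obtain, on $\{\Theta^k\in\Omega\}$,
$$\begin{gathered}|y_{ij}|+|\hat g|\lesssim\sqrt V,\qquad\|J_l\theta_{\rm out}\|_4\lesssim1+w^{-1/4}\sqrt V,\\ \|g_l^\circ\odot J_l\theta_{\rm out}\|_2\lesssim1+w^{-1/2}\|g_l^\circ\|_\infty\sqrt V.\end{gathered}\tag{10}$$
These constants do not involve $C_1$. We fix $C_1$ to be twice the largest of them. The neuron is then typical whenever $V\le c\sqrt w$, for a small constant $c$.

**Step 4: The shifts are small.** We claim that for each $k\le T$,
$$R_k+|u^k|^2\lesssim B_0^2+B_1^2\mathcal E\qquad\text{on }\{k\le\kappa\}.\tag{11}$$
Let $G^{\circ l}$ be the minibatch average of $\nabla F_x^\circ(\theta^l)$.

**Case (a).** Take $\tilde G^l=G^{\circ l}$. It vanishes on $I$, so $\Psi_l(\tilde G)_I=0$ by (R2). Then (8), (9) and Cauchy–Schwarz give $R_k\le U_k$ and $|u^k|^2\le\tau^2tU_k\le U_k$.

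On $\{k<\kappa\}$, Lemma 2 and (10) give $|G^k-\tilde G^k|^2\lesssim1+U_k+\mathcal E$. Hence $\bar U_k=U_{\min(k,\kappa)}$ satisfies
$$1+\|\bar U_{k+1}\|_{\psi_1}\le(1+c\alpha^2)\big(1+\|\bar U_k\|_{\psi_1}\big).$$
Thus $\|\bar U_k\|_{\psi_1}\le e^{c\rho^2}$, which proves (11) for large $c_0$.

**Case (b).** By (5), $|G^l_I|\lesssim1$ on $\Omega$. Compare $G$ with the history obtained by zeroing the coordinates in $I$. Properties (R1) and (R2) give
$$|\Psi_l(G)_I|\lesssim\Lambda\qquad(l<T_\Omega).\tag{12}$$
So $|u^k|\lesssim\Lambda t$ on $\{k\le\kappa\}$.

Let $H_l$ be the minibatch average of the matrices $(\nabla_\theta y_{ij})\,v_{\rm out}^\top S_l$ at $\theta^l$. It is a function of the record. By Lemma 2, its Frobenius norm is at most a constant $C_2$ on $\Omega$. Redefine $H_l=0$ whenever this norm exceeds $C_2$. Lemma 2 also gives
$$|G^l-G^{\circ l}-H_l\zeta|\lesssim1+\Lambda t\qquad(l<\kappa).\tag{13}$$

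To avoid exponential growth, we let the surrogate track $H_l\zeta$ through an estimate $\hat\zeta$, initially zero. This construction is used only in the analysis. Fix an integer $N$ with $\sqrt{2/N}\,\alpha C_2\le1/5$, and put $A=\sqrt{2/N}\,\alpha H_l$. Just before $Y^l$, repeat the following $N$ times, with fresh standard Gaussian noise $\xi'$:
$$\text{record }Y'=\xi'+d',\text{ where }d'=A(\zeta-\hat\zeta);\qquad\text{then set }\hat\zeta\leftarrow\hat\zeta+5A^\top Y'.$$
Let $\bar\zeta_l$ be the average of the $N$ estimates used in these observations. Set $\tilde G^l=G^{\circ l}+H_l\bar\zeta_l$.

The sums below run over all auxiliary observations in steps $l<k$. Put $D=\sum|d'|^2$. By convexity, $2\alpha^2|H_l(\zeta-\bar\zeta_l)|^2$ is at most the contribution of step $l$ to $D$. With (9) and (13), this gives
$$R_k\le D+U_k\le2D+cB_0^2\qquad\text{on }\{k\le\kappa\}.\tag{14}$$

Consider $X=\zeta\cdot\hat\zeta-|\hat\zeta|^2/2$. Since $|A|\le1/5$, each auxiliary observation changes $X$ by
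$$5d'\cdot Y'-\tfrac{25}2|A^\top Y'|^2\ \ge\ 4|d'|^2+5d'\cdot\xi'-25|A^\top\xi'|^2 .$$
Successive conditioning gives
$$\mathbb E\exp\Big(\tfrac2{25}\big(-5\textstyle\sum d'\cdot\xi'-D\big)\Big)=1,\qquad\mathbb E\exp\Big(\textstyle\sum|A^\top\xi'|^2-2\sum|A|^2\Big)\le1.$$
The second bound uses $(1-2\mu)^{-1/2}\le e^{2\mu}$ for $0\le\mu\le1/4$. Since $\sum|A|^2\lesssim\rho^2$, we conclude that $X\ge3D-c\rho^2-\mathcal E$ at time $k$.

On the other hand, $\hat\zeta$ is a function of the record, and $\mathbb Ee^{\zeta\cdot v-|v|^2/2}=1$ for each fixed $v$. Lemma 3(i) therefore gives $X\le R_k+\mathcal E$. Combining the two bounds with (14) yields $D\lesssim B_0^2+\mathcal E$ on $\{k\le\kappa\}$. This proves (11).

**Step 5: Conclusion.** Fix $k,x,i,j$. By Step 3, (11) and the width condition with $c_1$ large,
$$\mathbb P\big(k\le\kappa,\ k<T_\Omega,\ \text{neuron }(i,j)\text{ is atypical for }x\text{ at time }k\big)\le\frac{\delta}{4KnwT}.$$
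A union bound shows that, with probability at least $1-\delta/2$, every $k\le T$ with $k<T_\Omega$ satisfies $k<\kappa$.

On $\{k<\kappa\}$, Lemma 2, (10) and (11) give
$$|g_{ij}|\le c_2\big(B_0+B_1\sqrt{\mathcal E_{kxij}}\big),\qquad\mathbb Ee^{\mathcal E_{kxij}}\le2 .$$
Let $\Gamma_{kx}\ge1$ be the average of $e^{\mathcal E_{kxij}}$ over the hidden neurons. By Markov's inequality, with probability at least $1-\delta/2$, the average of $\Gamma_{kx}$ over $x$ is at most $8T/\delta$ for all $k\le T$.

Apply Lemma 1 at the level $m=c_2(B_0+B_1\sqrt\nu)$. Since $(1+u)1_{u>\nu}\lesssim e^{u-\nu/2}$ and $B_1\le B_0$, its tail term is $\lesssim B_0\Gamma_{kx}^{1/2}e^{-\nu/4}$. The tail term vanishes if $\nu\ge\log(Kw\Gamma_{kx})$. With
$$\nu=4\log\big(K\Gamma_{kx}(1+\min\{w,1/r\})\big),$$
it is therefore $\lesssim B_0r$. Averaging over $x$ with Jensen's inequality completes the proof. ∎

> **Message:** The $\sqrt w$ curvature requires a neuron with an exceptionally large backward signal. Such points exist near initialization, but a regular optimizer with a little noise avoids them with high probability.

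## 3 Discussion

### 3.1 Related Work

**Smoothness in operator norms.** The norm-based view of neural optimizers was developed in [5, 6]. The closest result to ours is [1, Theorem 2], and the proof of Theorem 1(i) refines its directional-Hessian argument. Wong et al. [7] extend that framework to depth-independent bounds for residual networks at fixed width.

**Curvature along training.** Liu, Zhu and Belkin [8] control the Hessian through the sup norm of the backward signals in the kernel regime. Lemma 1 is a truncated, one-point version of their idea. Noci et al. [9] observe that sharpness is stable across widths under $\mu$P. Tensor Programs [3, 10] describe the infinite-width limit for a fixed number of steps, whereas Theorem 2 holds at finite width and lets the number of steps grow.

**Leave-one-out and change of measure.** Removing one neuron is the cavity method of spin-glass theory. Ma et al. [11] use leave-one-out arguments to keep gradient descent in a smooth region, and Chaintron, Chizat and Maass [12] use a cavity method for ResNets. Changes of measure for noisy dynamics appear in [13] and, for deep networks, in [14]. Lemma 3 is an instance of the principle that limited information limits adaptive bias [15]. The auxiliary observations in case (b) are inspired by stochastic localization [16].

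### 3.2 Are the Logarithm and the Noise Necessary?

The dependence of $L(r)$ on $w$ and $r$ is optimal, already at initialization.

**Proposition 1.** *Let $K\ge3$, $\sigma=\tanh$, $n=1$ and $\mathcal L_x(y)=y$, and let $\theta^0$ be standard Gaussian. Let $m=m(w)$ be an integer with $1\le m\le cw$, for a small constant $c$. With probability tending to one, some $\Theta'$ at distance $r=\|\Theta'-\Theta^0\|_{\rm S}=5\sqrt{m/w}$ satisfies*
$$\|\nabla f(\Theta^0)-\nabla f(\Theta')\|_{{\rm S},*}\gtrsim r\sqrt{\log(w/m)}.$$

*Proof of Proposition 1.* Choose $u\asymp\sqrt{\log(w/m)}$ with $\mathbb P(a_1>u)=\sqrt{m/w}$. Given $y_{K-2}$, the entries of $z_{K-1}$ are i.i.d. centered Gaussians of variance at most two, independent of $a$. The number of $j$ with $|z_{K-1,j}|\le2$ and $a_j>u$ is thus binomial with mean at least $\sqrt{mw}/2\ge2m$.

With probability tending to one, there are $m$ such indices, $|z_K|\le1$ and $\|a\|_2\le2$. Add $5$ to those $m$ biases. This changes $\sigma'$ at each of them by at least $\tanh'(2)-\tanh'(3)>0$, and it changes $z_K$ by $O(r)$. Hence $\|h'_{K-1}-h_{K-1}\|_2\ge c'ur-c''r$, which is $\gtrsim ur$ when $m/w$ is small. The left side is the dual norm of the $b_{K-1}$ block of the gradient difference. ∎

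Noise is unnecessary when training starts in the $(1,2)$ ball of [1]. In that case, Muon's $\sqrt w$ becomes a constant.

**Proposition 2.** *Let $\sigma$ be bounded and $\|\Theta^0\|_{1,2}\le C$. Run (6) with $\tau=0$ and a $\Lambda$-regular optimizer. For all $k<T_\Omega$ and $\Theta'\in\Omega$,*
$$\|\nabla f(\Theta^k)-\nabla f(\Theta')\|_{{\rm S},*}\lesssim(1+\Lambda\eta k)\,\|\Theta^k-\Theta'\|_{\rm S}.$$

*Proof of Proposition 2.* Initially, every neuron has $|\theta_{\rm out}|\le C$. The bound (12) is deterministic and gives $|\theta^k_{\rm out}|\lesssim1+\Lambda\eta k$. By (3), $|g_{ij}|\lesssim|\theta_{\rm out}|$ on $\Omega$. Apply Lemma 1 with $m=\max_{i,j}|g_{ij}|$. ∎

We do not know whether Theorem 2 holds without noise at standard initialization. Our proof also does not cover $\epsilon=0$, where the update maps are discontinuous.

## 4 Conclusion

The smoothness bound of Xu, Li and Lu is the case $s=0$ of a sharp law in the width and the initialization scale. At standard initialization, this law gives the same $\sqrt w$ worst case for Adam, row normalization, column normalization and Muon. Along noisy training with their $\epsilon$-regularized forms, the constant is $O(\sqrt{\log w})$ in Muon's norm, and this rate cannot be improved. Steps of a given length then incur a width-independent curvature penalty.

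## Appendix A. Auxiliary Lemmas

On $\Omega$, induction over the layers gives $\|y_i\|_2,\|g_i\|_2,\|h_i\|_2\lesssim1$. The same bounds hold after removing a neuron.

**Lemma 1 (One-point smoothness).** *Let $\Theta,\Theta'\in\Omega$, $r=\|\Theta-\Theta'\|_{\rm S}$ and $m\ge0$. With $g_i$ evaluated at $\Theta$,*
$$\|\nabla f_x(\Theta)-\nabla f_x(\Theta')\|_{{\rm S},*}\lesssim(1+m)r+\sum_{i<K}\|g_i\odot1_{|g_i|>m}\|_2.$$

*Proof of Lemma 1.* Primes on network quantities refer to $\Theta'$. The forward recursion gives $\|z_i'-z_i\|_2,\ \|y_i'-y_i\|_2,\ |z_K'-z_K|\lesssim r$. Hence $\|g'_{K-1}-g_{K-1}\|_2\lesssim r$. Next,
$$h_i'-h_i=\sigma'(z_i')\odot(g_i'-g_i)+\big(\sigma'(z_i')-\sigma'(z_i)\big)\odot g_i,$$
$$g'_{i-1}-g_{i-1}=W_i'^\top(h_i'-h_i)+(W_i'-W_i)^\top h_i.$$
Since $\sigma'$ is bounded and Lipschitz, the last term of the first identity has norm $\lesssim mr+\|g_i\odot1_{|g_i|>m}\|_2$. Downward induction bounds every $\|h_i'-h_i\|_2$ by a constant times the right side of the lemma. The claim now follows from
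$$\nabla f_x[\Delta]=\sum_{i<K}\langle h_i,\dot W_iy_{i-1}+\dot b_i\rangle+\phi'(z_K)\big(\langle\dot a,y_{K-1}\rangle+\dot b_K\big).\qquad∎$$

**Lemma 2 (Effect of one neuron).** *Let $\Theta\in\Omega$. Every hidden neuron satisfies $|\nabla_\theta y_{ij}|\lesssim1$. If all hidden neurons are typical for $x$, then each also satisfies*
$$|g_{ij}-\hat g|\lesssim|y_{ij}|,\qquad|\nabla F_x-\nabla F_x^\circ-\hat g\,\nabla_\theta y_{ij}|\lesssim|y_{ij}|.$$

*Proof of Lemma 2.* Backpropagating the unit vector $e_j$ from layer $i$ produces vectors $\tilde h_l$ with $|\tilde h_l|\lesssim1$. The nonzero blocks of $\nabla_\theta y_{ij}$ are $\tilde h_1x^\top$, $\tilde h_ly_{l-1}^\top/\sqrt w$ and $\tilde h_l$. This proves the first claim.

For the other claims, use downward induction on $i$. The result for higher layers, together with typicality, gives $\|g_l\|_\infty\lesssim w^{1/4}$ for $i<l<K$. Write $\upsilon=|y_{ij}|\le w^{1/4}$.

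*Forward pass.* The Lipschitz bounds give $|y_l-y_l^\circ|\lesssim\upsilon$ in every hidden layer, and $|z_K-z_K^\circ|\lesssim\upsilon/\sqrt w$. For $i<l<K$, write
$$z_l-z_l^\circ=\ell_l+\varrho_l,\qquad\ell_l=y_{ij}J_l\theta_{\rm out}/\sqrt w .$$
Then $\varrho_{i+1}=0$, and Taylor's theorem gives $|\varrho_{l+1}|\lesssim|\varrho_l|+|\ell_l\odot\ell_l|$. By (7),
$$|\ell_l\odot\ell_l|=\upsilon^2w^{-1/2}\|J_l\theta_{\rm out}\|_4^2\lesssim\upsilon w^{-1/4}.$$
Hence $|\varrho_l|\lesssim\upsilon w^{-1/4}$.

*Backward pass.* We show that $|g_l-g_l^\circ|\lesssim\upsilon$ for $l=K-1,\dots,i$. At the top,
$$|g_{K-1}-g_{K-1}^\circ|\lesssim|z_K-z_K^\circ|\,|a|\lesssim\upsilon.$$
Suppose the bound holds at some $l>i$. Then $\|g_l^\circ\|_\infty\lesssim w^{1/4}$, and (7) gives
$$|g_l^\circ\odot(z_l-z_l^\circ)|\le\upsilon\|g_l^\circ\odot J_l\theta_{\rm out}\|_2+\|g_l^\circ\|_\infty|\varrho_l|\lesssim\upsilon.$$
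Therefore
$$|h_l-h_l^\circ|\lesssim|g_l-g_l^\circ|+|g_l^\circ\odot(z_l-z_l^\circ)|\lesssim\upsilon,$$
and the bound passes to $l-1$. At $l=i$, it yields $|g_{ij}-\hat g|\lesssim\upsilon$.

*Gradients.* By the chain rule, $\nabla F_x-g_{ij}\nabla_\theta y_{ij}$ is given by (5), with $h_{ij}$ set to zero before backpropagating further. The same recipe in the reduced network gives $\nabla F_x^\circ$. The two networks have equal pre-activations in layers $l\le i$. So these modified backward signals differ by $O(\upsilon)$ in Euclidean norm in every layer.

All forward and backward vectors have Euclidean norm $O(\sqrt w)$, and the two values of $\phi'$ differ by $O(\upsilon/\sqrt w)$. Each block in (5) thus differs by $O(\upsilon)$. Replacing $g_{ij}$ by $\hat g$ adds another $O(\upsilon)$. ∎

**Lemma 3 (Adaptive Gaussian observations).** *Let $\zeta,Y_0,\xi_1,\dots,\xi_N$ be independent, with $\zeta$ and the $\xi_m$ standard Gaussian vectors. Let $d_m$ be a function of $(\zeta,Y_0,\xi_1,\dots,\xi_{m-1})$. Put $Y_m=\xi_m+d_m$, $Y=(Y_0,\dots,Y_N)$ and $R=\sum_m|d_m|^2$.*

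*(i) If $\mathbb Ee^{X(\zeta,y)}\le2$ for every fixed $y$, then $X(\zeta,Y)\le R+\mathcal E$.*

*(ii) If $\varphi(\cdot,y)$ has Gaussian mean $\mu(y)$ and Lipschitz constant $\ell(y)$, then $\varphi(\zeta,Y)\le\mu(Y)+2\ell(Y)\sqrt{R+\mathcal E}$.*

*In both parts, $\mathcal E\ge0$ and $\|\mathcal E\|_{\psi_1}$ is at most an absolute constant.*

*Proof of Lemma 3.* Given $(\zeta,Y_0)$, the noises can be recovered successively from the observations. So $(Y_1,\dots,Y_N)$ has conditional density $\prod_m\gamma(y_m-d_m)$, where $\gamma$ is the standard Gaussian density. With $S=\sum_m\xi_m\cdot d_m$,
$$\prod_m\frac{\gamma(Y_m)}{\gamma(Y_m-d_m)}=e^{-S-R/2}.$$
Reweighting by this factor preserves the law of $\zeta$ and makes $Y$ independent of $\zeta$. Thus $\mathbb Ee^{X-S-R/2}\le2$. Successive conditioning also gives $\mathbb Ee^{S-R/2}=1$. By Cauchy–Schwarz, $\mathbb Ee^{(X-R)/2}\le\sqrt2$. Taking $\mathcal E=(X-R)_+$ proves (i).

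For fixed $y$, Gaussian concentration [17, Theorem 5.6] states that $\mathbb P(\varphi-\mu>\ell u)\le e^{-u^2/2}$ for $u\ge0$. Integrating this tail shows that $X=(\varphi-\mu)_+^2/(4\ell^2)$ satisfies $\mathbb Ee^X\le2$, where $X=0$ if $\ell=0$. Part (i) then gives (ii). ∎
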